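# The Relaxed Cyclic Douglas–Rachford Method without Feasibility: A Trichotomy for the Relaxation Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the cyclic Douglas–Rachford method for $m\ge2$ nonempty closed convex sets in a Hilbert space, with no assumption that the sets meet. The $i$-th step is relaxed by a fixed parameter $\gamma_i\in(0,1)$. We determine the order of the worst fixed point residual after $n$ sweeps, over all families of sets within unit distance of the starting point. The order is $1$ if the parameters are not all equal. It is $n^{-1/2}$ if they all equal $1/2$, or if $m=2$ and $\gamma_1=\gamma_2\le1/2$. For every other common value it is $n^{-1/4}$. For equal parameters, Halpern damping restores the order $n^{-1/2}$. If moreover one set is bounded, the gap vectors converge in norm, and their limit vanishes exactly when the sets meet. In that situation fixed points always exist in finite dimension. In infinite dimension they are guaranteed, even for compact sets, only for the parameters of the $n^{-1/2}$ case.

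**Keywords:** cyclic Douglas–Rachford method; inconsistent convex feasibility problem; asymptotic regularity; relaxation; Halpern iteration; variational inequality

## 1. Introduction

The Douglas–Rachford method [1] finds a common point of two convex sets by reflecting in each and averaging. Borwein and Tam [2] adapted it to sets $C_1,\dots,C_m$ by applying it to consecutive pairs. With $R_i$ the reflection in $C_i$ and $C_{m+1}=C_1$, the relaxed version of their operator is

$$T=T_m\cdots T_1,\qquad T_i=(1-\gamma_i)I+\gamma_iR_{i+1}R_i,\qquad \gamma_i\in(0,1).\tag{1}$$

The original method has $\gamma_i=1/2$. Dao and Phan [3] studied linear convergence of such relaxed schemes. Nandal, Chugh and Postolache [4, Theorem 3] added a damping step and obtained strong convergence. For parameters that do not vary with $n$, and with the origin as starting point, their iteration has the form

$$y^{n+1}=\alpha_ny^0+(1-\alpha_n)Ty^n.\tag{2}$$

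Their theorem assumes that the sets meet, and under that assumption every choice of the $\gamma_i$ works. This suggests a question: *which relaxation parameters remain usable when the sets need not meet, and what does the damping then achieve?*

For compositions of projections, Bauschke [5] proved that the residual tends to zero for arbitrary closed convex sets, and Kohlenbach [6] obtained a polynomial rate. Both results extend to compositions of averaged mappings that individually have approximate fixed points [7,8]. That hypothesis fails for (1) as soon as two consecutive sets are a positive distance apart. Bauschke and Moursi [7] also describe the closure of the range of $I-T$ in terms of the factors, but this gives no rate.

The closest earlier work is the dichotomy theorem of Borwein and Tam [9] for inconsistent problems. It concerns $\gamma_i=1/2$, where an orbit starting in $C_1$ is an orbit of cyclic projections. This reduction is not available for general parameters. Inconsistent problems have also been treated for the two-set method [10] and, recently, for graph splitting methods [11]. Those operators differ from (1).

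We answer the question for all parameters that are fixed from sweep to sweep. There are exactly three regimes. The main finding is the middle one: for three or more sets, any common value other than $1/2$ changes the worst-case exponent from $1/2$ to $1/4$. As applications, we show that damping removes this loss, obtain a norm-convergent test for feasibility when one set is bounded, and classify the parameters for which a bounded set guarantees a fixed point.

## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space and let $C_1,\dots,C_m$, $m\ge2$, be nonempty closed convex subsets. Write $P_i$ for the projection onto $C_i$, and put $R_i=2P_i-I$ and $G=I-T$. Recall that $p=P_ix$ if and only if

$$p\in C_i\quad\text{and}\quad\langle x-p,c-p\rangle\le0\quad\text{for all }c\in C_i.\tag{3}$$

The mapping $T$ is averaged, and hence nonexpansive [12]. For the plain iterates $x^n=T^nx^0$, the residual $\|Gx^n\|$ is therefore nonincreasing.

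**Definition 1.** The parameters are *balanced* if $\gamma_1=\dots=\gamma_m$. They are *exceptional* if they all equal $1/2$, or if $m=2$ and $\gamma_1=\gamma_2\le1/2$.

The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on $m$ and the parameters, unless stated otherwise. By translating and scaling, we may always arrange that

$$x^0=y^0=0,\qquad \operatorname{dist}(0,C_i)\le1\quad(1\le i\le m).\tag{4}$$

Then $\|T_i0\|\le\|R_i0\|+\|R_{i+1}0\|\le4$, so $\|Gx^n\|\le\|G0\|\le4m$.

*In the rest of this section the parameters are balanced, with common value $\gamma$, and $\lambda=2\gamma$.*

For a *configuration* $z=(p_i,q_i)_{i=1}^m\in\mathcal H^{2m}$, with indices taken modulo $m$, put

$$d_i=p_i-q_{i+1},\qquad r_i=p_i-q_i,\qquad h=\sum_id_i=\sum_ir_i.$$

Write $\|d\|^2=\sum_i\|d_i\|^2$, define $\|r\|$ likewise, and let $\omega=\|d\|+\|r\|$. Primes denote the same quantities for a configuration $z'$. Let $K=\prod_i(C_i\times C_i)$.

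The *sweep* of $x$ is the configuration $z(x)\in K$ defined by $x_1=x$ and

$$p_i=P_ix_i,\qquad q_{i+1}=P_{i+1}(2p_i-x_i),\qquad x_{i+1}=T_ix_i=x_i-\lambda d_i\qquad(1\le i\le m).$$

Thus $x_{m+1}=Tx$ and $Gx=\lambda h$. We call the $d_i$ the *gap vectors*. By (3), the vector $u_i=x_i-p_i$ is normal to $C_i$ at $p_i$, and $w_{i+1}=d_i-u_i$ is normal to $C_{i+1}$ at $q_{i+1}$. For $1\le i<m$,

$$p_i-p_{i+1}=d_i-r_{i+1},\qquad u_{i+1}=u_i+(1-\lambda)d_i-r_{i+1}.\tag{5}$$

Consequently, for all $i$,

$$\|p_i-p_1\|+\|q_i-p_1\|+\|u_i-u_1\|\lesssim\omega.\tag{6}$$

Finally, define the bilinear form

$$a(z,z')=\sum_i\Big(\Big\langle p_i+\lambda\sum_{j<i}d_j,\;d_i'\Big\rangle-\langle d_i,q'_{i+1}\rangle\Big).$$

Since $2\sum_{j<i}\langle d_j,d_i\rangle=\|h\|^2-\|d\|^2$, we have

$$a(z,z)=(1-\gamma)\|d\|^2+\gamma\|h\|^2.\tag{7}$$

**Lemma 1.** *Let $z=z(x)$ and $z'\in K$. Then*

$$\sigma(x,z'):=a(z,z'-z)-\langle x,h'-h\rangle=-\sum_i\big(\langle u_i,d_i'-d_i\rangle+\langle d_i,q'_{i+1}-q_{i+1}\rangle\big)\ge0.\tag{8}$$

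*If $z'=z(x')$, then*

$$\|x-x'\|^2-\|Tx-Tx'\|^2=2\lambda\big((1-\gamma)\|d-d'\|^2+\sigma(x,z')+\sigma(x',z)\big).\tag{9}$$

**Proof.** The equality in (8) follows from $u_i=x-\lambda\sum_{j<i}d_j-p_i$. The $i$-th summand equals $\langle u_i,p_i'-p_i\rangle+\langle w_{i+1},q'_{i+1}-q_{i+1}\rangle$, which is nonpositive by (3). Next,

$$\sigma(x,z')+\sigma(x',z)=\langle x-x',h-h'\rangle-a(z-z',z-z').$$

The left side of (9) equals $2\lambda(\langle x-x',h-h'\rangle-\gamma\|h-h'\|^2)$. Now use (7). $\square$

The next estimate is a quantitative form of the cyclic summation used in [2] and in the proof of [4, Theorem 3].

**Lemma 2.** *Assume (4). Let $z=z(x)$ and $E=\|x\|\,\|h\|$. Then*

$$\omega^2\lesssim1+E\qquad\text{and}\qquad-\langle x,h\rangle\lesssim1+\sqrt E.$$

**Proof.** By (3), $\langle u_i,r_i\rangle\ge0$ for each $i$. Summing these inequalities and using (5) gives

$$0\le\langle u_1,h\rangle+(1-\lambda)\sum_{j<i}\langle d_j,r_i\rangle-\frac12\sum_{i\ge2}\|r_i\|^2-\frac12\Big\|\sum_{i\ge2}r_i\Big\|^2.$$

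We also have $r_1=h-\sum_{i\ge2}r_i$, $\|h\|\le\sqrt m\,\|d\|$ and $\|u_1\|\le\|x\|+1$. Young's inequality therefore yields

$$\omega\lesssim1+\|d\|+\sqrt E.\tag{10}$$

Choose $c_i\in C_i$ with $\|c_i\|\le1$ and let $z'=(c_i,c_i)_i$. Since $h'=0$, we may replace $p_i$ by $p_i-p_1$ in the formula for $a(z,z')$. Hence $|a(z,z')|\lesssim\omega$ by (6). By (7), (8) and (10),

$$(1-\gamma)\|d\|^2-\langle x,h\rangle\le a(z,z')\lesssim1+\|d\|+\sqrt E.$$

Absorbing $\|d\|$ gives $\frac{1-\gamma}2\|d\|^2-\langle x,h\rangle\lesssim1+\sqrt E$. Together with (10), this proves both assertions. $\square$

For $\varepsilon>0$, let $v_\varepsilon$ be the fixed point of the contraction $T/(1+\varepsilon)$. Thus $Gv_\varepsilon=-\varepsilon v_\varepsilon$.

**Lemma 3.** *Assume (4). Then $\varepsilon\|v_\varepsilon\|^2\lesssim1$. For any $\alpha_k\in[0,1]$ and $n\ge1$, the iteration (2) satisfies*

$$\|y^n\|\le3\|v_{1/n}\|\lesssim\sqrt n.$$

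*In particular, the same bound holds for $x^n$.*

**Proof.** At $x=v_\varepsilon$ we have $-\langle x,h\rangle=E=\varepsilon\|v_\varepsilon\|^2/\lambda$. Lemma 2 gives $E\lesssim1+\sqrt E$, so $E\lesssim1$. For $v=v_{1/n}$,

$$\|y^{k+1}-v\|\le\alpha_k\|v\|+(1-\alpha_k)\big(\|y^k-v\|+\|Gv\|\big).$$

By induction, $\|y^n-v\|\le\|v\|+n\|Gv\|=2\|v\|$. $\square$

**Lemma 4.** *If the parameters are exceptional, then $\operatorname{dist}(Tx,C_1)\le\operatorname{dist}(x,C_1)$ for every $x$.*

**Proof.** If $\lambda=1$, then $x_{i+1}=q_{i+1}+u_i$. Hence $\operatorname{dist}(x_{i+1},C_{i+1})\le\operatorname{dist}(x_i,C_i)$ for each $i$. This is the situation of [2,9].

Let $m=2$ and $\lambda\le1$. By (3), $\langle u_2-(1-\lambda)w_2,r_2\rangle\ge0$. By (5), this reads $(2-\lambda)\langle u_1,r_2\rangle\ge\|r_2\|^2$. The point $c=(1-\lambda)p_1+\lambda q_1$ lies in $C_1$, and $Tx-c=u_1-\lambda r_2$. Therefore

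$$\|Tx-c\|^2\le\|u_1\|^2-\lambda\Big(\frac2{2-\lambda}-\lambda\Big)\|r_2\|^2\le\|u_1\|^2.\qquad\square$$

The following lemma rests on one observation: slow convergence requires both $P_1x^n$ and $x^n-P_1x^n$ to become large.

**Lemma 5.** *Assume (4). Suppose that the parameters are exceptional or that some $C_j$ is bounded. Then $\|Gx^n\|\lesssim n^{-1/2}$. In the second case, the constant may also depend on $\sup_{c\in C_j}\|c\|$.*

**Proof.** Let $z^k=z(x^k)$. Put $X_n=\sqrt n\,\|h^n\|$ and $Y=(1+X_n)^{1/2}$. All sums over $k$ below run from $n$ to $2n-1$. We suppress the index $k$, write $f^+$ for the value of $f$ at $k+1$, and put $\Delta f=f^+-f$.

For $n\le k\le2n$, Lemmas 2 and 3 give

$$\|x^k\|\,\|h^k\|\lesssim X_n,\qquad\omega^k\lesssim Y.$$

Apply (9) to $x^k$ and $x^{k+1}$. The left side is $\|Gx^k\|^2-\|Gx^{k+1}\|^2$, which telescopes. Hence

$$\sum_k\big(\|\Delta d\|^2+\sigma(x^k,z^{k+1})\big)\lesssim\|h^n\|^2\lesssim1,\qquad\sum_k\big(\|\Delta d\|+\|\Delta h\|\big)\lesssim X_n,\tag{11}$$

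where the second estimate follows by Cauchy–Schwarz.

Write $u=u_1$, $p=p_1$ and $e_i=q_{i+1}-p_1$. By (8),

$$-\sigma(x^k,z^{k+1})=\Phi_k+\sum_i\big(\langle u_i-u-e_i^+,\Delta d_i\rangle+\Delta\langle d_i,e_i\rangle\big),$$

where $\Phi_k=\langle u,\Delta h\rangle+\langle h,\Delta p\rangle$. Summing over $k$ and using (6) and (11), we obtain

$$\Big|\sum_k\Phi_k\Big|\lesssim Y^3.\tag{12}$$

Since $u+p=x$ and $\Delta x=-\lambda h$, there are two further expressions for $\Phi_k$:

$$\Phi_k=-\lambda\|h\|^2+\langle u+u^+,\Delta h\rangle-\Delta\langle h,u\rangle,\tag{13}$$

$$\Phi_k=\lambda\langle h,h^+\rangle-\langle p+p^+,\Delta h\rangle+\Delta\langle h,x+p\rangle.\tag{14}$$

*Case I. The parameters are exceptional.* Lemma 4 gives $\|u\|\le1$ along the orbit. Then (11)–(13) give $\sum_k\|h\|^2\lesssim Y^3$.

*Case II. Some $C_j$ is bounded.* Then $\|p\|\lesssim Y$ by (6). Thus (11), (12) and (14) give $\sum_k\langle h,h^+\rangle\lesssim Y^3$. Since $\|h^+\|\le\|h\|$, we have $\langle h,h^+\rangle\ge\|h^+\|^2-\frac12\|\Delta h\|^2$. By (11), $\sum_k\|h^+\|^2\lesssim Y^3$.

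In both cases $n\|h^{2n}\|^2\lesssim Y^3$, so

$$X_{2n}\le L(1+X_n)^{3/4}$$

for a constant $L$. Choose $M\ge X_1$ with $L(1+M)^{3/4}\le M$. Then $X_{2^l}\le M$ for all $l$. Monotonicity of the residual gives $X_n\le\sqrt2\,M$ for all $n$. $\square$

The last lemma explains the list of exceptional parameters. For all other balanced parameters, the two projections onto $C_1$ within a sweep can remain strictly separated, even at a fixed point.

**Lemma 6.** *Suppose that the parameters are not exceptional. There are segments $C_1,\dots,C_m\subset\mathbb R^2$, a fixed point $\bar x$ of $T$, and $\delta>0$ such that the sweep of $\bar x$ satisfies*

$$\langle u_1,r_1\rangle\ge\delta,\qquad\langle w_1,r_1\rangle\le-\delta.$$

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$ and let $\zeta=e^{2\pi\mathrm i/m}$. For $p\in\mathbb C$ put

$$\xi=\lambda\,\frac{p-\zeta}{1-\zeta},\qquad u=\xi-p,\qquad w=\bar\zeta(2p-\xi)-1.$$

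At $p=1$ we get $u=\lambda-1$ and $w=(2-\lambda)\bar\zeta-1$. If $m\ge3$ and $\lambda\ne1$, these vectors are linearly independent over $\mathbb R$. If $m=2$ and $\lambda>1$, then $u>0>w$. In either case there is a vector $e$ with $\langle u,e\rangle>0>\langle w,e\rangle$.

Take $p=1+te$ with $t>0$ small. By continuity, $\langle u,p-1\rangle>0>\langle w,p-1\rangle$. Let $C_i$ be the segment joining $\zeta^i$ and $\zeta^ip$. By (3), the sweep of $\bar x=\zeta\xi$ is

$$x_i=\zeta^i\xi,\qquad p_i=\zeta^ip,\qquad q_i=\zeta^i,\qquad u_i=\zeta^iu,\qquad w_i=\zeta^iw.$$

Indeed, the definition of $\xi$ says exactly that $x_{i+1}=x_i-\lambda d_i$. Thus $T\bar x=\bar x$, and the required inequalities hold for small $\delta$. $\square$

## 3. Main Results

For given $m$ and $\gamma_1,\dots,\gamma_m$, define

$$\varrho_n=\sup\|T^nx^0-T^{n+1}x^0\|.$$

The supremum is over all real Hilbert spaces, all nonempty closed convex sets $C_1,\dots,C_m$, and all $x^0$ with $\max_i\operatorname{dist}(x^0,C_i)\le1$.

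**Theorem 1.** *Let $m\ge2$ and $\gamma_1,\dots,\gamma_m\in(0,1)$. There are constants $c,L>0$, depending only on these data, such that $cn^{-\beta}\le\varrho_n\le Ln^{-\beta}$ for all $n\ge1$, where*

$$\beta=\begin{cases}0&\text{if the parameters are not balanced},\\ 1/4&\text{if they are balanced but not exceptional},\\ 1/2&\text{if they are exceptional}.\end{cases}$$

*The lower bounds already hold for polyhedral sets in dimension at most four.*

**Proof.** For the upper bounds we assume (4).

**Case I. The parameters are not balanced.** We know that $\varrho_n\le4m$. For singletons $C_i=\{c_i\}$,

$$Tx=x+2\sum_i(\gamma_{i-1}-\gamma_i)c_i.$$

Choose $j$ with $\gamma_{j-1}\ne\gamma_j$, a unit vector $c_j$, and $c_i=0$ for $i\ne j$. Then $T$ is a nonzero translation.

**Case II. The parameters are exceptional.** The upper bound is Lemma 5.

For the lower bound, let $s=\sin\theta=(n+1)^{-1/2}$ and $b=1/s$. In $\mathbb C$ take

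$$C_1=\mathbb R,\qquad C_2=\dots=C_m=b+e^{\mathrm i\theta}\mathbb R.$$

These sets satisfy (4). The mapping $T_1$ multiplies $x-b$ by $1-\gamma+\gamma e^{2\mathrm i\theta}$, and $T_m$ multiplies it by the conjugate number. The other factors are the identity. Hence

$$Tx-b=\mu(x-b),\qquad\mu=1-4\gamma(1-\gamma)s^2\ge1-s^2.\tag{15}$$

Since $(1-s^2)^n\ge1/e$,

$$\|Gx^n\|=(1-\mu)\mu^nb\ge\frac{4\gamma(1-\gamma)}{e\sqrt{n+1}}.\tag{16}$$

**Case III. The parameters are balanced but not exceptional.** We first prove the upper bound. Apply (9) to the orbits of $0$ and $v_\varepsilon$ and sum. This gives

$$\sum_{k=0}^n\|Gx^k-GT^kv_\varepsilon\|^2\lesssim\|v_\varepsilon\|^2.$$

Choose the smallest term and use monotonicity of the residuals along both orbits. By Lemma 3,

$$\|Gx^n\|\lesssim\|Gv_\varepsilon\|+\frac{\|v_\varepsilon\|}{\sqrt n}\lesssim\sqrt\varepsilon+\frac1{\sqrt{\varepsilon n}}.$$

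The choice $\varepsilon=n^{-1/2}$ gives the order $n^{-1/4}$.

For the lower bound, we use the separation in Lemma 6 to place a two-set Douglas–Rachford spiral inside the cyclic method. Take $C_i$, $\bar x$ and $\delta$ from that lemma, and let $x_i,p_i,q_i$ refer to the sweep of $\bar x$.

Let $J$ be a finite or countable set. For $k\in J$, choose $b_k>0$ and $s_k=\sin\theta_k\in(0,1)$ such that

$$\sum_{k\in J}b_k^2s_k\le\delta.\tag{17}$$

In the real Hilbert space $\mathcal F=\ell^2(J;\mathbb C)$, consider the closed convex sets

$$D=\{y:|y_k-b_k|\le b_k\text{ for all }k\},$$

$$A=\{y\in D:y_k\in\mathbb R\text{ for all }k\},\qquad B=\{y\in D:y_k\in b_k+e^{\mathrm i\theta_k}\mathbb R\text{ for all }k\}.$$

We have $0\in A$. The set $B$ is nonempty because the distances $b_ks_k$ from the origin to the tilted lines are square summable. On $D$, the projections $P_A$ and $P_B$ act coordinatewise as the projections onto the corresponding lines. Hence the reflections $R_A$ and $R_B$ preserve $D$, and $R_A^2=I$ on $D$.

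In the $k$-th disc, each of the two diameters lies within distance $b_ks_k$ of the other line. So for $y\in D$, $y'\in B$ and $y''\in A$, condition (17) gives

$$|\langle y-P_Ay,\,y'-P_Ay\rangle|\le\delta,\qquad|\langle y-P_By,\,y''-P_By\rangle|\le\delta.\tag{18}$$

In $\mathbb R^2\times\mathcal F$ define

$$\widehat C_1=\overline{\operatorname{conv}}\big((\{p_1\}\times A)\cup(\{q_1\}\times B)\big),\qquad\widehat C_i=C_i\times A\quad(2\le i\le m).$$

We claim that, for $y\in D$,

$$P_{\widehat C_1}(x_1,y)=(p_1,P_Ay),\qquad P_{\widehat C_1}(2p_m-x_m,y)=(q_1,P_By).\tag{19}$$

It suffices to check (3) on the two generating sets. For the first identity, the check on $\{p_1\}\times A$ is immediate. At a point $(q_1,y')$ with $y'\in B$, the inner product in (3) equals

$$-\langle u_1,r_1\rangle+\langle y-P_Ay,y'-P_Ay\rangle,$$

which is nonpositive by Lemma 6 and (18). The second identity follows in the same way from $\langle w_1,r_1\rangle\le-\delta$.

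By (19), the factors built from the new sets satisfy

$$\widehat T_i(x_i,y)=(x_{i+1},y)\quad(i<m),\qquad\widehat T_m(x_m,y)=(\bar x,Sy),$$

where $S=(1-\gamma)I+\gamma R_BR_A$. Thus $\widehat T(\bar x,y)=(\bar x,Sy)$ for $y\in D$. The mapping $S$ preserves $D$ and multiplies $y_k-b_k$ by $\mu_k=1-\gamma+\gamma e^{2\mathrm i\theta_k}$. Here $|1-\mu_k|=2\gamma s_k$ and $|\mu_k|^2\ge1-s_k^2$. Therefore

$$\|\widehat T^n(\bar x,0)-\widehat T^{n+1}(\bar x,0)\|^2\ge4\gamma^2\sum_{k\in J}b_k^2s_k^2(1-s_k^2)^n.\tag{20}$$

Now let $J=\{1\}$, $s_1=(n+1)^{-1/2}$ and $b_1^2=\delta/s_1$. The sets $\widehat C_i$ are then polytopes in $\mathbb R^4$, and the right side of (20) is at least $4\gamma^2\delta/(e\sqrt{n+1})$. Each $\widehat C_i$ contains $(p_i,0)$, so its distance from $(\bar x,0)$ is bounded independently of $n$. A fixed rescaling completes the proof. $\square$

The examples in Theorem 1 depend on $n$. The exponent $1/4$ cannot be improved for individual problems either.

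**Theorem 2.** *Suppose that the parameters are balanced but not exceptional. There are closed convex sets in $\ell^2$, a point $x^0$ and a constant $c>0$ such that*

$$\|x^n-Tx^n\|\ge\frac{c}{n^{1/4}\log(n+1)}\qquad\text{for all }n\ge1.$$

**Proof.** In the preceding construction take $J=\{1,2,\dots\}$, $s_k=2^{-k}$ and $b_k^2=\delta2^k/(2k^2)$. Then (17) holds. Given $n$, let $k$ be the least integer with $4^k\ge n+1$. The $k$-th term of the sum in (20) is at least $\delta2^{-k}/(2ek^2)$. Since $2^k<2\sqrt{n+1}$ and $k\lesssim\log(n+1)$, the result follows. $\square$

**Remark 1.** By Theorem 1, $T$ is asymptotically regular for every family of nonempty closed convex sets if and only if the parameters are balanced. For $\gamma=1/2$ and $x^0\in C_1$, this contains Bauschke's theorem [5]. In general it comes from cancellation between the factors, since $\|x-T_ix\|\ge2\gamma\operatorname{dist}(C_i,C_{i+1})$ for every $x$.

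## 4. Applications

### 4.1. The Damped Iteration

**Theorem 3.** *Suppose that the parameters are balanced, and let $\alpha_n=1/(n+2)$ in (2). For arbitrary nonempty closed convex sets,*

$$\|y^n-Ty^n\|\lesssim n^{-1/2}\max_i\operatorname{dist}(y^0,C_i)\qquad(n\ge1).$$

*No sequence $\alpha_n\in[0,1]$ gives a better worst-case order.*

**Proof.** Assume (4) and put $g_n=Gy^n$. We use the known potential for Halpern's iteration [13,14],

$$U_n=\frac n2\|g_n\|^2+\langle g_n,y^n\rangle,$$

and check that its analysis needs no fixed point. Nonexpansiveness of $T$ gives

$$\langle g_{n+1}-g_n,\,y^{n+1}-y^n\rangle\ge\tfrac12\|g_{n+1}-g_n\|^2.$$

Moreover,

$$y^{n+1}-y^n=-\frac{y^{n+1}}{n+1}-g_n=-\frac{y^n+(n+1)g_n}{n+2}.$$

Pairing the first expression with $g_{n+1}$ and the second with $g_n$, we obtain $U_{n+1}/(n+1)\le U_n/(n+2)$. Since $U_0=0$, all $U_n$ are nonpositive. Hence $\|g_n\|\le2\|y^n\|/n\lesssim n^{-1/2}$ by Lemma 3.

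For optimality, use the two lines of (15), a formula valid for all balanced parameters. For any $\alpha_k\in[0,1]$, induction gives $y^k\in[0,b]$ and $b-y^k\ge\mu^kb$. Thus the lower bound (16) also holds for $y^n$. $\square$

**Remark 2.** In [4], damping serves to turn weak convergence into strong convergence. Theorems 1 and 3 show that it has a second effect when feasibility is not assumed: for balanced nonexceptional parameters, it doubles the worst-case exponent.

### 4.2. A Variational Inequality and a Test for Feasibility

Let the parameters be balanced and put $K_0=\{z\in K:h=0\}$. Consider the problem

$$\text{find }z\in K_0\text{ such that }a(z,z'-z)\ge0\text{ for all }z'\in K_0.\tag{21}$$

It is invariant under a common translation of the sets. By (8), the sweep of any fixed point of $T$ solves (21). Problem (21) can be solvable even when $T$ has no fixed point.

**Theorem 4.** *Suppose that the parameters are balanced and that at least one $C_j$ is bounded. Then (21) has a solution, and all solutions have the same gap vectors $d^*$. Let $\xi^n$ be either the plain iterates or the iterates of Theorem 3, from any starting point. Then:*

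1. *$\|\xi^n\|=o(\sqrt n)$ and $\|\xi^n-T\xi^n\|=O(n^{-1/2})$, with a constant depending on the sets and the starting point;*
2. *the sweeps $z(\xi^n)$ are bounded, and their weak cluster points solve (21);*
3. *the gap vectors of $z(\xi^n)$ converge in norm to $d^*$;*
4. *$d^*=0$ if and only if $\bigcap_iC_i\ne\emptyset$.*

**Proof.** Assume (4). If $z$ and $z'$ both solve (21), then $a(z-z',z-z')\le0$. By (7), $d=d'$.

The next step is a standard penalty argument. Consider any sequence $\eta^k$ such that

$$G\eta^k\to0,\qquad\sup_k\|\eta^k\|\,\|G\eta^k\|<\infty,\qquad\limsup_k\langle\eta^k,G\eta^k\rangle\le0.\tag{22}$$

Its sweeps $z^k$ are bounded, by Lemma 2, (6) and the boundedness of $C_j$. Pass to any subsequence with $z^k\rightharpoonup z$. Then $z\in K_0$. For $z'\in K_0$, (8) gives

$$a(z^k,z^k)\le a(z^k,z')+\langle\eta^k,h^k\rangle.\tag{23}$$

The quadratic form (7) is weakly lower semicontinuous, so

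$$a(z,z)\le\liminf_ka(z^k,z^k)\le\limsup_ka(z^k,z^k)\le a(z,z').$$

Thus $z$ solves (21). Taking $z'=z$ shows that $a(z^k,z^k)\to a(z,z)$. By (7), $\|d^k\|\to\|d\|$, so $d^k\to d^*$ in norm. Inequality (23) with $z'=z$ also gives $\langle\eta^k,h^k\rangle\to0$. Every subsequence has a weakly convergent subsequence, so these two limits hold for the whole sequence.

By Lemma 3, the sequence $\eta^k=v_{1/k}$ satisfies (22). Hence (21) is solvable and $\|v_{1/k}\|^2/k\to0$. Lemma 3 now gives $\|\xi^n\|=o(\sqrt n)$. The residual bound is Lemma 5 or Theorem 3. This proves statement 1. It also shows that $\xi^n$ satisfies (22), which proves statements 2 and 3.

If $c\in\bigcap_iC_i$, the constant configuration $(c,c)_i$ solves (21), so $d^*=0$. Conversely, let $z$ be a solution with $d=0$. Then $q_i=p_{i-1}$. Testing (21) with $z'=(q_i,q_i)_i$ gives

$$0\le\sum_i\langle p_i,p_{i-1}-p_i\rangle=-\frac12\sum_i\|p_i-p_{i-1}\|^2.$$

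All the $p_i$ therefore coincide, and their common value belongs to every $C_i$. $\square$

**Remark 3.** For configurations $z=(c_i,c_i)_i$ and $z'=(c_i',c_i')_i$, direct summation gives

$$a(z,z')=(2-\lambda)\sum_i\langle c_i-c_{i-1},c_i'\rangle.\tag{24}$$

Restricted to such configurations, (21) is the system $c_i=P_ic_{i-1}$ for the cycles of projections. Up to reversing the numbering, this is the general system of variational inequalities of [4, Section 4.1] with zero operators.

### 4.3. Existence of Fixed Points

**Theorem 5.** *Fix $m\ge2$ and $\gamma_1,\dots,\gamma_m\in(0,1)$. Consider families of nonempty closed convex sets with at least one bounded member.*

1. *$T$ has a fixed point for every such family in every finite-dimensional Hilbert space if and only if the parameters are balanced.*
2. *$T$ has a fixed point for every such family in every Hilbert space if and only if the parameters are exceptional.*
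3. *If the parameters are balanced but not exceptional, there are compact convex sets in $L^2[0,1]$ such that, for every $x$, we have $\|T^nx\|\to\infty$ while the sweeps $z(T^nx)$ converge in norm.*

**Proof.** Unbalanced parameters are excluded in statements 1 and 2 by the singletons in Theorem 1.

*Finite dimension.* Let the parameters be balanced and assume (4). If $v_{1/k}$ has a bounded subsequence, any cluster point is a fixed point of $T$. Suppose instead that $\|v_{1/k}\|\to\infty$.

Put $V=\sum_i\operatorname{span}(C_i-C_i)$. Since $Gx=\lambda\sum_ir_i\in V$ for every $x$, we have $v_{1/k}\in V$. By the proof of Theorem 4, along a subsequence

$$v_{1/k}/\|v_{1/k}\|\to e\in V,\qquad z(v_{1/k})\to z\in K_0,$$

with $\|e\|=1$. After division by $\|v_{1/k}\|$, the normals $u_i$ and $w_i$ tend to $e$ and $-e$. Passing to the limit in (3) gives

$$\langle e,q_i\rangle\le\langle e,c\rangle\le\langle e,p_i\rangle\qquad(c\in C_i).$$

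Since $\sum_i(p_i-q_i)=0$, all these inequalities are equalities. Thus $e\perp V$, a contradiction. This proves statement 1.

*Exceptional parameters.* A cyclic renumbering of the sets does not affect the existence of fixed points, so we may suppose that $C_1$ is bounded. Lemma 4 gives $T(C_1)\subset C_1$. By the Browder–Göhde–Kirk theorem, a nonexpansive self-mapping of a nonempty bounded closed convex subset of a Hilbert space has a fixed point [12]. To finish statement 2, it remains to prove statement 3.

*The compact example.* Choose disjoint nondegenerate intervals $I_1,\dots,I_m\subset[0,1/2]$ and put

$$F_j=\Big\{(1+\mathbf 1_{I_j}(t))\sum_{k\ge0}\beta_kt^k:\ |\beta_k|\le2^{-k}\Big\}\subset L^2[0,1].$$

Each $F_j$ is compact, convex and symmetric. Its span $V_j=\bigcup_{t>0}tF_j$ is dense, because the polynomials are dense.

The subspaces $V_j$ are linearly independent. Indeed, suppose that $\sum_j(1+\mathbf 1_{I_j})f_j=0$ with each $f_j$ analytic on $(-2,2)$. Then $\sum_jf_j$ vanishes on $(1/2,1)$, and hence everywhere. It follows that $f_j$ vanishes on $I_j$, and hence everywhere.

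Identify a two-dimensional subspace of $L^2[0,1]$ with $\mathbb C$. Let $\zeta=e^{2\pi\mathrm i/m}$ and $\nu_j=\zeta^{j-1}-\zeta^j$, and define

$$C_j=\zeta^j+\{f\in F_j:\langle f,\nu_j\rangle\le0\}.$$

Since $V_j$ is dense, the normal cone of $C_j$ at $\zeta^j$ is exactly the ray $[0,\infty)\nu_j$.

Independence of the $V_j$ forces $p_j=q_j$ for every configuration in $K_0$. By (24), $z^*=(\zeta^j,\zeta^j)_j$ solves (21). Any other solution has the same gap vectors, so it differs from $z^*$ by a common translation belonging to $V_1\cap V_2=\{0\}$. Thus $z^*$ is the only solution. By Theorem 4 and compactness, $z(T^nx)\to z^*$ in norm for every $x$.

Suppose that $x$ is a fixed point of $T$. Then $z(x)=z^*$. With $y=x-\lambda\zeta$, we get

$$u_j=y+(\lambda-1)\zeta^j=t_j\nu_j\qquad\text{for some }t_j\ge0.$$

In particular, $y$ lies in the chosen plane. Multiplying by $\zeta^{-j}$ and summing over $j$ gives

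$$m(\lambda-1)=(\bar\zeta-1)\sum_jt_j.$$

For $m\ge3$, the imaginary part forces $\sum_jt_j=0$ and hence $\lambda=1$. For $m=2$, we get $\lambda\le1$. Both conclusions contradict the hypothesis, so $T$ has no fixed point. Every orbit of an averaged mapping without fixed points tends to infinity in norm [15], which completes the proof. $\square$

**Remark 4.** For $\gamma=1/2$, the existence statement is the familiar reduction to cyclic projections [9]. Theorem 5 shows that, for $m\ge3$, no other choice of parameters shares this property. Theorem 4 shows that, for balanced parameters and one bounded set, the gap vectors converge even when the iterates escape to infinity.

## 5. Concluding Remarks

Relaxation parameters that are interchangeable in the consistent convergence theorem of [4] behave very differently without feasibility. Unequal parameters can produce a constant drift. Equal parameters always give asymptotic regularity, with worst-case exponent $1/2$ in the exceptional cases and $1/4$ otherwise. The exceptional cases are also exactly those in which one bounded set guarantees a fixed point in every Hilbert space.

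We have not treated parameters that change from sweep to sweep. Two further questions remain. Do the gap vectors converge for balanced parameters when all the sets are unbounded? Do the sweeps in Theorem 4 converge weakly when (21) has several solutions?
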